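# A Short Convergence Proof for the Adaptive Distributed Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Distributed Newton method (ADN) of Dünner et al. (2018) reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ rounds for convex regularizers and in $O(\log(1/\varepsilon))$ rounds for strongly convex ones. We derive both rates from a potential that drops by at least one in every round, whether or not the step is accepted. The proof uses no duality, solves no recursion, and does not treat large and small errors separately. The resulting bounds are independent of the acceptance threshold, which may be zero. They imply the published strongly convex theorem with its exact constant. In the general convex case the published constant is incorrect, as we show on a Lasso problem. We prove that theorem under its original hypotheses with the missing block-size factor restored, and show that the order of this factor is optimal.

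## 1. Introduction

When a model is trained on many machines, the number of communication rounds often determines the running time. ADN (Dünner et al., 2018) saves rounds by letting each machine use its own diagonal block of the Hessian. A scalar $\sigma_t$ compensates for the omitted blocks and is tuned by a ratio test.

The usual analysis of such a method has three stages. It bounds the decrease of the model, solves a recursion along the accepted steps, and then counts the rejected steps. Lee and Wright (2019) provide a short primal argument for the first stage. We keep that argument and replace the other two stages by one telescoping sum.

**Problem Setup & Distributed Setting.** The objective is

$$F(\alpha)=f(A\alpha)+\sum_{i=1}^n g_i(\alpha_i),\qquad A\in\mathbb R^{d\times n}. \tag{1}$$

The function $f$ is convex, twice differentiable and $\frac1\tau$-smooth, so $0\preceq\nabla^2f\preceq I/\tau$. Each $g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex, and $F$ has a minimizer $\alpha^\star$. The coordinates are divided among $K$ workers in blocks of sizes $n_1,\dots,n_K$. We write $A_{[k]}$ and $s_{[k]}$ for the columns of $A$ and the entries of a vector $s$ in block $k$.

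**Contributions.** We give a self-contained proof of both convergence theorems for ADN. It rests on the observation that every round either raises $\sigma_t$ or realizes a fixed fraction of the predicted decrease. The acceptance threshold then drops out of the estimates. We also correct the constant in the general convex theorem and show that the correction is necessary.

## 2. Method Description

We recall the method of Dünner et al. and record the properties that the proof uses.

### 2.1 Block-Separable Model

Let $\alpha^{(t)}$ be the current iterate and $F_t:=F(\alpha^{(t)})$. Let $\tilde H_t$ be the block-diagonal matrix with blocks $A_{[k]}^\top\nabla^2f(A\alpha^{(t)})A_{[k]}$. The model in round $t$ is

$$\mathcal M_t(s)=f(A\alpha^{(t)})+\nabla f(A\alpha^{(t)})^\top As+\frac{\sigma_t}{2}s^\top\tilde H_ts+\sum_i g_i(\alpha^{(t)}_i+s_i). \tag{2}$$

Note that $\mathcal M_t(0)=F_t$. With $c_A:=\max_k\|A_{[k]}\|^2$, smoothness gives

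$$s^\top\tilde H_ts\ \le\ Q(s):=\frac1\tau\sum_k\|A_{[k]}s_{[k]}\|^2\ \le\ \frac{c_A}{\tau}\|s\|^2. \tag{3}$$

### 2.2 Algorithm Procedure

The inputs are a point $\alpha^{(0)}$ with $F_0<\infty$ and parameters $\sigma_0>0$, $\gamma,\zeta>1$, $\eta\in[0,1)$ and $\xi\in[0,1/\zeta)$. The original theorems require $\xi>0$.

**Local Solver.** The model is a sum of $K$ local models, one per block. Each worker solves its subproblem $\eta$-approximately, meaning that it attains at least a fraction $1-\eta$ of the largest possible local decrease. Let $\Delta^{(t)}$ be the combined step. Summing over the workers, the predicted decrease satisfies

$$P_t:=F_t-\mathcal M_t(\Delta^{(t)})\ \ge\ (1-\eta)\big(F_t-\mathcal M_t(s)\big)\qquad\text{for all }s. \tag{4}$$

Taking $s=0$ gives $P_t\ge0$. If $P_t=0$, then $\alpha^{(t)}$ is optimal (take $z=\alpha^\star$ and small $\kappa>0$ in Lemma 4). The method then stops, and we regard all later iterates as equal to $\alpha^{(t)}$.

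**Adaptive Choice of $\sigma$.** Otherwise, let $\rho_t:=\big(F_t-F(\alpha^{(t)}+\Delta^{(t)})\big)/P_t$. The next iterate is $\alpha^{(t)}+\Delta^{(t)}$ if $\rho_t\ge\xi$, and $\alpha^{(t)}$ if not. In both cases,

$$\sigma_{t+1}=\begin{cases}\sigma_t/\gamma&\text{if }\rho_t>\zeta,\\ \sigma_t&\text{if }1/\zeta\le\rho_t\le\zeta,\\ \gamma\sigma_t&\text{if }\rho_t<1/\zeta.\end{cases} \tag{5}$$

Since $0\le\xi<1/\zeta$, we have

$$F_{t+1}\le F_t\ \text{ always},\qquad F_t-F_{t+1}\ge P_t/\zeta\ \text{ if }\rho_t\ge1/\zeta. \tag{6}$$

## 3. Convergence Analysis

As in the original theorems, we assume throughout that $\sigma_t\le\sigma_{\sup}$ for all $t$. Put

$$\varepsilon_t:=F_t-F(\alpha^\star),\qquad \ell:=\log_\gamma\frac{\sigma_{\sup}}{\sigma_0},\qquad \theta:=\frac{1-\eta}{\zeta}\in(0,1),$$

and fix a target accuracy $0<\varepsilon<\varepsilon_0$.

**Theorem 1 (non-strongly convex $g_i$).** *Suppose the iterates are bounded, and let $D:=\sup_{t,t'}Q(\alpha^{(t)}-\alpha^{(t')})$. Then $\varepsilon_T\le\varepsilon$ for every integer*

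$$T\ \ge\ N_1:=\ell+\frac4\theta\Big(\log\frac{\varepsilon_0}{\varepsilon}+\frac{\sigma_{\sup}D}{\varepsilon}\Big).$$

**Theorem 2 (strongly convex $g_i$).** *Suppose the $g_i$ are $\mu$-strongly convex with $\mu>0$, and let $C:=1-\theta\frac{\mu\tau}{c_A\sigma_{\sup}+\mu\tau}$. Then $\varepsilon_T\le\varepsilon$ for every integer*

$$T\ \ge\ N_2:=\ell+\frac{2}{\log(1/C)}\log\frac{\varepsilon_0}{\varepsilon}.$$

In terms of the constants of Dünner et al., these bounds give the following.

**Corollary 3.** *Let $\xi>0$.*

*(a) Suppose $|\alpha_i^{(t)}|\le L$ and $\|A_{:,i}\|\le R$ for all $i,t$. Put $D_0:=4L^2R^2/\tau$ and $\nu:=\sum_kn_k^2$. The number of rounds needed for accuracy $\varepsilon$ is at most*

$$\ell+\frac{4\,(\nu\,\sigma_{\sup}D_0+\varepsilon_0)}{\xi(1-\eta)\,\varepsilon}. \tag{7}$$

*If $\|\alpha^{(t)}\|_1\le L$ for all $t$, then $\nu$ may be replaced by $1$.*

*(b) In the setting of Theorem 2, put $C_2:=1-\xi(1-\eta)\frac{\mu\tau}{c_A\sigma_{\sup}+\mu\tau}$. The number of rounds needed is at most*

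$$1+\ell+\frac{2}{\log(1/C_2)}\log\frac{\varepsilon_0}{\varepsilon}.$$

Part (b) is Theorem 2 of Dünner et al. Under the hypotheses of part (a), their Theorem 1 states the bound

$$\ell+\frac{4\,\sigma_{\sup}(D_0+\varepsilon_0)}{\xi(1-\eta)\,\varepsilon}, \tag{8}$$

while their Appendix A.6 states (7) with $\nu=1$, for $g_i$ of bounded support. Section 5 shows that both statements are false as printed and that both differences between (7) and (8) are needed. If $L$ is read as an $\ell_1$ bound and $\sigma_{\sup}\ge1$, part (a) gives (8) verbatim.

**Proof Sketch**

The argument has three steps. The complete proofs are in Appendix A.

**Step 1.** We evaluate the model on the segment from $\alpha^{(t)}$ to a comparison point. This step is known (Nesterov, 2013; Lee and Wright, 2019).

**Lemma 4.** *Let the $g_i$ be $\mu$-strongly convex with $\mu\ge0$. Let $F(z)<\infty$, $s:=z-\alpha^{(t)}$ and $\kappa\in(0,1]$. Then*

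$$P_t\ \ge\ (1-\eta)\,\kappa\Big[F_t-F(z)+\frac{\mu(1-\kappa)}2\|s\|^2-\frac\kappa2\,\sigma_{\sup}Q(s)\Big].$$

**Step 2.** We measure progress on a scale $V_t$ for which the potential $2V_t-\log_\gamma\sigma_t$ drops by at least one in every round.

**Lemma 5.** *Suppose the method performs rounds $0,\dots,T-1$. Let $V_0\ge\dots\ge V_T$ be real numbers with $V_t-V_{t+1}\ge1$ whenever $\rho_t\ge1/\zeta$. Then $T\le\ell+2(V_0-V_T)$.*

**Step 3.** Lemma 4 tells us which scale to use. In the convex case, at error $e$ it bounds $P_t$ below by a multiple of $e^2/(e+b)$, where $b$ bounds the curvature term. The reciprocal $1/e+b/e^2$ has antiderivative $\log e-b/e$, and a multiple of this function is the scale for Theorem 1. In the strongly convex case the lower bound is a multiple of $e$, and the scale is a multiple of $\log e$.

**Remark.** Theorems 1 and 2 do not involve $\xi$. In particular they cover rule (5) with $\xi=0$, a setting that Dünner et al. use experimentally and for which their bounds are infinite.

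## 4. Related Work

**Primal-Dual Analyses.** Dünner et al. (2018) follow the analyses of SDCA (Shalev-Shwartz and Zhang, 2013) and CoCoA (Smith et al., 2016). They move towards a subgradient of the conjugate regularizer and identify the resulting decrease with a duality gap. To control that subgradient, their proof of the sublinear rate assumes that the $g_i$ have bounded support. Our proof needs only bounded iterates, which is the hypothesis stated in their theorem.

**Inexact Newton-type Methods.** The closest work, and the simplest earlier route known to us, is that of Lee and Wright (2019). They combine condition (4) with the segment comparison of Nesterov (2013), and they obtain both an initial linear phase and an overall $O(1/t)$ rate. Lemma 4 is their comparison. It also appears in Peng et al. (2018, eq. (15)), and Karimireddy et al. (2018) use a related one.

On that route the sublinear rate comes from a separate lemma on sequences (Lee and Wright, 2019, Lemma 6; Peng et al., 2018, Lemma 4). One optimizes over $\kappa$, distinguishes whether the optimum is at $\kappa=1$, and solves the two resulting recursions. For ADN, this must be done along the subsequence of accepted steps and followed by a count of the rejected ones. In our proof one formula for $\kappa$ serves at every error level, and one tangent inequality replaces the sequence lemma. The sum runs over all rounds, and both phases of convergence appear in it.

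**Trust-region Methods.** Bounding unsuccessful iterations in terms of successful ones is standard (Cartis et al., 2011), including in recent convex analyses (Sirotenko, 2026; Diouane et al., 2026). Lemma 5 is a per-round form of that idea. Separating the acceptance test from the threshold that drives the parameter update goes back at least to Powell (1984).

**Potential Functions.** Cartis and Scheinberg (2018) measure progress by the reciprocal or the logarithm of the error. Blanchet et al. (2019) combine the objective and the trust-region radius in one potential. Bounding a running time by integrating the reciprocal of the progress appears in Karp et al. (1988). We claim none of these devices as new. Our contribution is the short proof obtained by combining them, together with the corrected and strengthened statements.

## 5. Examples

We now show that the changes from (8) to (7) are necessary. Both examples use $d=\tau=1$, $\zeta=2$, $\xi=1/4$ and any $\gamma>1$. In both, $L=R=2$ are strict bounds, so $D_0=64$.

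**Dependence on the Block Sizes.** Let $K$ and $m$ be even, and let every block have size $m$. Then $n=Km$ and $\nu=Km^2$. Let the entries of $A$ be $+1$ on half of the blocks and $-1$ on the others. Take the Lasso objective $f(v)=v^2/2$, $g_i=|\cdot|$, with $\alpha^{(0)}=\mathbf 1$, $\sigma_0=1$ and $\eta=0$.

Suppose that $\alpha^{(t)}=(1-t/m)\mathbf 1$ and $\sigma_t=1$ for some $t<m$. Then $A\alpha^{(t)}=0$. Summing over one block and writing $S=\sum_is_i$, the local model is

$$\tfrac12S^2+\sum_i|\alpha_i^{(t)}+s_i|\ \ge\ \tfrac12S^2+S+\sum_i\alpha_i^{(t)}\ \ge\ -\tfrac12+\sum_i\alpha_i^{(t)}.$$

Equality holds when every $s_i=-1/m$, so this step is an exact local solution. It gives $P_t=K/2$ and an actual decrease of $K$. Thus $\rho_t=2$, the step is accepted, and $\sigma_{t+1}=1$.

By induction, $\varepsilon_t=K(m-t)$ for $t\le m$. Accuracy $\varepsilon=\varepsilon_0/2$ therefore takes exactly $m/2$ rounds. However, (8) and (7) with $\nu=1$ both equal $32+2048/n$. For $K=2$ and $m=100$ they promise at most $42.24$ rounds, whereas the run takes $50$. Restricting each $g_i$ to $[-2,2]$ does not change the run, so bounded support does not help.

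The faulty step is in Appendix A.3.1 of Dünner et al., where $\|A(u-\alpha)\|^2\le4R^2L^2$ is inferred from coordinatewise bounds. Any valid replacement $\nu'$ for $\nu$ in (7) must satisfy $m/2\le32+2048\nu'/n$. For $m\ge128$ this forces $\nu'\ge\nu/8192$, so the order of $\nu$ cannot be improved.

**Dependence on $\sigma_{\sup}$.** Take $n=K=1$, $A=1$, $f=0$, $g_1=|\cdot|$, $\alpha^{(0)}=1$ and $\eta=1/2$. The model is exact, and halving the iterate is an $\eta$-approximate step with $\rho_t=1$. Hence $\sigma_t=\sigma_0$ throughout, and accuracy $2^{-j}$ takes $j$ rounds for every $\sigma_0$. With $\sigma_{\sup}=\sigma_0\to0$, the bound (8) tends to zero. So the term $\varepsilon_0$ cannot in general carry the factor $\sigma_{\sup}$.

## 6. Conclusion

Both convergence rates of ADN follow from one convexity estimate and one telescoping sum. The argument removes the dependence on the acceptance threshold and gives the correct dependence on the block sizes.

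## References

- Blanchet, J., Cartis, C., Menickelly, M., and Scheinberg, K. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS Journal on Optimization*, 1, 2019.
- Cartis, C., Gould, N. I. M., and Toint, Ph. L. Adaptive cubic regularisation methods for unconstrained optimization. Part II. *Mathematical Programming*, 130, 2011.
- Cartis, C. and Scheinberg, K. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Mathematical Programming*, 169, 2018.
- Diouane, Y., Habiboullah, M. L., Khouna, A., and Orban, D. Complexity analysis of trust-region methods under $(\alpha,L_0,L_1)$-smoothness. arXiv:2609.33238, 2026.
- Dünner, C., Lucchi, A., Gargiani, M., Bian, A., Hofmann, T., and Jaggi, M. A distributed second-order algorithm you can trust. *ICML*, PMLR 80:1358–1366, 2018. arXiv:1806.07569.
- Karimireddy, S. P., Stich, S. U., and Jaggi, M. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.
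- Karp, R. M., Upfal, E., and Wigderson, A. The complexity of parallel search. *Journal of Computer and System Sciences*, 36, 1988.
- Lee, C.-p. and Wright, S. J. Inexact successive quadratic approximation for regularized optimization. *Computational Optimization and Applications*, 72, 2019. arXiv:1803.01298.
- Nesterov, Yu. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140, 2013.
- Peng, W., Zhang, H., and Zhang, X. Global complexity analysis of inexact successive quadratic approximation methods for regularized optimization under mild assumptions. arXiv:1808.04291, 2018.
- Powell, M. J. D. On the global convergence of trust region algorithms for unconstrained minimization. *Mathematical Programming*, 29, 1984.
- Shalev-Shwartz, S. and Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14, 2013.
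- Sirotenko, C. On the universality of simple trust-region algorithms. arXiv:2607.19647, 2026.
- Smith, V., Forte, S., Ma, C., Takáč, M., Jordan, M. I., and Jaggi, M. CoCoA: A general framework for communication-efficient distributed optimization. arXiv:1611.02189, 2016.

# Appendix

## A. Analysis

### A.1 Model Decrease

*Proof of Lemma 4.* Let $h$ be the model (2) without its quadratic term. It is $\mu$-strongly convex, $h(0)=F_t$, and $h(s)\le F(z)$ by convexity of $f$. Together with (3), this gives

$$\mathcal M_t(\kappa s)\le(1-\kappa)F_t+\kappa F(z)-\frac\mu2\kappa(1-\kappa)\|s\|^2+\frac{\kappa^2}{2}\sigma_{\sup}Q(s).$$

Apply (4) at the point $\kappa s$. ∎

### A.2 Potential Decrease

*Proof of Lemma 5.* Every round $t<T$ satisfies

$$1\ \le\ \log_\gamma\frac{\sigma_{t+1}}{\sigma_t}+2(V_t-V_{t+1}).$$

Indeed, by (5) the two terms on the right are at least $1$ and $0$ if $\rho_t<1/\zeta$, and at least $-1$ and $2$ otherwise. Sum over $t<T$ and use $\sigma_T\le\sigma_{\sup}$. ∎

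### A.3 Rate of Convergence

#### A.3.1 Non-strongly Convex $g_i$

*Proof of Theorem 1.* Fix $z$ with $F(z)<\infty$. Put $e_t:=F_t-F(z)$, and let $b$ be a finite upper bound on $\sigma_{\sup}Q(z-\alpha^{(t)})$ for all $t$. Suppose $e_T>0$, so that $e_0\ge\dots\ge e_T>0$. The function

$$\Phi(e):=\frac2\theta\Big(\log e-\frac be\Big)$$

is increasing and concave on $(0,\infty)$. For $t<T$, apply Lemma 4 with $\mu=0$ and $\kappa=e_t/(e_t+b)$. Since $\kappa b\le e_t$,

$$P_t\ \ge\ \frac{(1-\eta)\,e_t^2}{2(e_t+b)}\ =\ \frac{\zeta}{\Phi'(e_t)}.$$

If $\rho_t\ge1/\zeta$, concavity and (6) now give $\Phi(e_t)-\Phi(e_{t+1})\ge\Phi'(e_t)(e_t-e_{t+1})\ge1$. Lemma 5 with $V_t=\Phi(e_t)$ yields

$$T\ \le\ \ell+\frac4\theta\Big(\log\frac{e_0}{e_T}+\frac b{e_T}\Big). \tag{9}$$

It remains to choose $z$. With $z=\alpha^\star$, (9) shows that $F_t\to F(\alpha^\star)$. Now suppose $\varepsilon_T>\varepsilon$. Take $z=\alpha^{(j)}$ and $b=\sigma_{\sup}D$, and let $j\to\infty$. Then $e_0\to\varepsilon_0$ and $e_T\to\varepsilon_T>\varepsilon$, so (9) gives $T<N_1$. ∎

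#### A.3.2 Strongly Convex $g_i$

*Proof of Theorem 2.* Suppose $\varepsilon_T>\varepsilon$. For $t<T$, apply Lemma 4 with $z=\alpha^\star$ and $\kappa=\mu\tau/(c_A\sigma_{\sup}+\mu\tau)$. Here $\mu(1-\kappa)=\kappa\sigma_{\sup}c_A/\tau$, so (3) gives $P_t\ge(1-\eta)\kappa\varepsilon_t$. By (6), $\varepsilon_{t+1}\le C\varepsilon_t$ whenever $\rho_t\ge1/\zeta$. Lemma 5 with $V_t=\log\varepsilon_t/\log(1/C)$ gives $T<N_2$. ∎

### A.4 Final Convergence Result

*Proof of Corollary 3.* For (a), let $s$ be a difference of two iterates. The triangle inequality gives $Q(s)\le\frac{R^2}{\tau}\sum_k\|s_{[k]}\|_1^2$. The coordinatewise bound gives $\|s_{[k]}\|_1\le2Ln_k$, hence $D\le\nu D_0$. The $\ell_1$ bound gives $\sum_k\|s_{[k]}\|_1\le2L$, hence $D\le D_0$. Using $\log x\le x-1$ and $\xi(1-\eta)<\theta<1$, we obtain

$$\lceil N_1\rceil\ \le\ N_1+\frac4\theta\ \le\ \ell+\frac{4(\sigma_{\sup}D+\varepsilon_0)}{\xi(1-\eta)\,\varepsilon}.$$

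For (b), use $C\le C_2<1$ and $\lceil N_2\rceil\le N_2+1$. ∎
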